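# Tight Bounds for Learning Optimal Attacks on Linear Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who manipulates the interaction between a deployed reinforcement learning (RL) agent and its environment faces a Markov decision process (MDP) of its own, the meta-MDP. McMahan, Wu, Zhu and Xie (2024) state that the meta-MDP is linear whenever the environment and the victim's policy are. Optimal attacks could then be learned at the rates of linear RL. We show that this fails, and we find the correct rates. For state attacks with $b$ feasible manipulations, an $\epsilon$-optimal attack requires $\Omega(\log b/\epsilon^2)$ episodes in dimension two, so no bound in terms of the dimension exists. For observation attacks such a bound exists, but the rate is not that of a linear MDP. If the best attack has value at most $v$, then $\Omega(\sqrt v/\epsilon^2)$ episodes are required in dimension seven, whereas $\tilde O(v/\epsilon^2)$ suffice in a linear MDP. In particular, nearly maximizing a failure probability of order $v$ takes $v^{-3/2}$ episodes rather than $v^{-1}$. We give an algorithm that matches both lower bounds, up to logarithms and factors polynomial in the dimension and horizon.

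## 1 Introduction

An RL agent in deployment can be attacked through its state, its observations, its actions or its rewards. The number of episodes needed to find a strong attack measures how exposed the agent is. It also measures the cost of auditing the agent, since an auditor must find the same attack.

McMahan et al. (2024) treat all four surfaces at once. They split each time step into subtimes and show that the attacker's problem is an MDP, which settles tabular attacks with polynomially many episodes. For large environments, their Theorem 1 asserts more: if the environment and the victim's policy are linear in $d$ features, then the meta-MDP is linear in $d+1$ features. Attacks would then inherit every guarantee known for linear MDPs.

The obstacle is that a subtime does two things. It draws a fresh sample from a linear kernel, and it carries the current state forward. The second operation has high rank. This raises the question of whether a better choice of features would recover the guarantees, or whether attacks are harder than linear RL.

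**Our Contributions.** We show that attacks are harder, in two different ways, and we measure both gaps. The table gives the number of episodes an adversarial attacker needs for fixed dimension and horizon, up to logarithms in $1/\epsilon$.

| Surface | If the meta-MDP were linear | True rate |
|---|---|---|
| State attacks, $b$ feasible states | $1/\epsilon^2$ | $\log b/\epsilon^2$ |
| Observation attacks, optimal value at most $v$ | $v/\epsilon^2$ | $\sqrt v/\epsilon^2$ |

The first row shows that $\ell_\infty$ state attacks pay for the ambient dimension of the state (Theorem 1). Computing them is also NP-hard, even with affine features (Proposition 1). The second row holds even if the attacker can only flip one bit of one observation (Theorem 2). It concerns victims that are already hard to break, where $v$ is the largest failure probability any attack can cause. Theorems 1 and 2 are information-theoretic, so no change of features avoids them.

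We then prove matching upper bounds for every horizon (Theorem 3). Under a locality condition, observation, action and reward attacks can be learned jointly, with no dependence on the size of any space or attack set. The main tool is an estimator that solves a different weighted least-squares problem for each observed outcome.

### Related Work

Russo and Proutiere (2019) and Zhang et al. (2020) cast optimal perceived-state attacks as MDPs, and Sun et al. (2022) gave a smaller equivalent formulation. McMahan et al. (2024) extended this approach to all surfaces. Theirs is the only guarantee we know for learning optimal test-time attacks on linear environments. Aguilar Escamilla et al. (2026) study reward poisoning in linear MDPs, where the victim is still learning.

Jin et al. (2020) showed that linear MDPs can be learned with a number of episodes polynomial in the dimension. Later, Wagenmaker et al. (2022) obtained regret that scales with the optimal value. These results give the middle column above.

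We use several known ideas. The lower bounds follow Assouad's method (Tsybakov 2009), and the instance in Theorem 1 adapts the usual hypercube for stochastic optimization over an $\ell_\infty$ ball (Agarwal et al. 2012). Barycentric spanners and their computation by swaps are due to Awerbuch and Kleinberg (2008). Mhammedi et al. (2023) used spanners to explore low-rank MDPs. They and Golowich, Moitra and Rohatgi (2024) truncate rarely reached parts of an MDP, as we do. Our estimator includes the query in the design, as Forster and Warmuth (2002) do. Its outcome-dependent weights are in the spirit of multiple importance sampling (Veach and Guibas 1995).

## 2 Attack Surfaces

**Interaction.** The environment has state, observation, action and reward sets $\mathcal S,\mathcal O,\mathcal A,\mathcal R$, which are finite but arbitrarily large. Its kernels are $O,R,P$. The victim follows a fixed Markovian policy $\pi(a\mid o)$. An episode starts from a random state and has $H$ steps. A step from state $s$ proceeds as follows.

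1. The attacker picks $s^\dagger\in\mathcal B(s)$, and $o\sim O(s^\dagger)$.
2. The attacker picks $o^\dagger\in\mathcal B(s^\dagger,o)$, and $a\sim\pi(o^\dagger)$.
3. The attacker picks $a^\dagger\in\mathcal B(s^\dagger,o^\dagger,a)$. Then $r\sim R(s^\dagger,a^\dagger)$ and $s'\sim P(s^\dagger,a^\dagger)$.
4. The attacker picks $r^\dagger\in\mathcal B(s^\dagger,o^\dagger,a^\dagger,r)$ and earns $g(s^\dagger,a^\dagger,r^\dagger)\in[0,1]$.

This is the finite-horizon model of McMahan et al. The attacker observes everything. A surface is absent if its sets contain only the unmanipulated value.

**Attacker's Goal.** The value $V^\nu$ of an attack $\nu$ is its expected average reward per step, and $V^*=\max_\nu V^\nu$. The attacker is *adversarial* if $\mathcal R\subseteq[-1,0]$ and $g=-r^\dagger$.

**Linearity.** A kernel $K$ is *$d$-linear* if $K(y\mid z)=\langle f(z),\mu(y)\rangle$ for vectors in $\mathbb R^d$ satisfying
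$$\|f(z)\|\le1,\qquad \Big\|\sum_y u(y)\mu(y)\Big\|\le d\quad\text{for all } u \text{ with values in }[0,1].$$
Norms are Euclidean. An attack problem is $d$-linear if $O$, $\pi$, $R$ and $P$ are, with features $\phi(s)$, $\psi(o)$, $\phi(s,a)$ and $\phi(s,a)$ respectively. We also allow full observability in place of a linear $O$. Theorems 1–3 hold under either convention.

**Definition 1 (Learning Problem).** The learner knows the features, $\mathcal B$, $g$ and $H$. It does not know the vectors $\mu(y)$ or the initial distribution. It attacks adaptively for a given number of episodes. It must then output $\nu$ such that $V^\nu\ge V^*-\epsilon$ with probability at least $2/3$.

**Definition 2 (Locality).** A problem is *local* if

- $\mathcal B(s,o,a)$ does not depend on $o$,
- $\mathcal B(s,o,a,r)$ does not depend on $(o,a)$, and
- $g$ ignores either its action argument or its reward argument.

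Locality allows any constraint that compares a manipulated value with the original one. It also allows both objectives discussed by McMahan et al.: lowering the victim's reward and enforcing a target policy.

## 3 Lower Bounds

The meta-MDP has states $s$, $(s,o)$, $(s,o,a)$ and $(s,o,a,r)$. From $(s,o)$ it can only move to a triple whose first entry is $s$. Rows of its transition matrix that belong to different $s$ therefore have disjoint supports.

**Observation 1.** For every environment and victim, the transition matrix of the meta-MDP has rank at least $|\mathcal S|$.

Thus Theorem 1 of McMahan et al. does not hold as stated. Its proof checks the inner-product formula at successors that copy $s$ correctly. At other successors the probability is zero, but the inner product need not be. Rank alone does not make learning hard, so we now prove lower bounds for all learners.

**State Attacks.** The manipulated state is chosen before the victim acts, and it determines how that action is scored. The attacker must therefore estimate many expectations under the victim's policy at once.

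**Theorem 1.** *Let $b=2^n$ and $\epsilon\le1/24$. There is a family of local $2$-linear problems with $H=1$, an adversarial attacker, and only state attacks, with $|\mathcal B(s)|=b$, on which every learner needs $\Omega(\log b/\epsilon^2)$ episodes.*

The states in this family are the corners of an $n$-dimensional cube, and the features are affine in the state. A similar construction applies to planning. Planners for linear MDPs assume that a linear function of the features can be maximized over the available actions. For state attacks this ability is not enough.

**Proposition 1.** *Computing an optimal state attack on a known linear problem is NP-hard. This holds when $H=1$, $\mathcal B(s)=\{\pm1\}^n$, the dimension is polynomial in $n$, and $\phi(s)$ and $\phi(s,a)$ are affine in $s$.*

**Observation Attacks.** A manipulated observation matters only through its feature vector, so the preceding argument does not apply. A different obstacle appears when successful attacks are rare.

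**Theorem 2.** *Let $v\le1/16$ and $\epsilon\le v/24$. There is a family of local $7$-linear problems with $H=1$, $V^*\le v$, an adversarial attacker, and only observation attacks, on which every learner needs $\Omega(\sqrt v/\epsilon^2)$ episodes. In the fully observable version, the only feasible manipulation is to flip one fixed bit.*

The family has $n$ equally likely situations, each with its own fatal action. The victim takes that action with probability about $v$ where it is fatal, and about $1/n$ elsewhere.

The attacker has two sources of information about a situation. Episodes in that situation have variance about $v$, but they are a $1/n$ fraction of the data, so this source needs $nv/\epsilon^2$ episodes. Linearity makes the other episodes informative as well. They have variance about $1/n$, so this source needs $1/(n\epsilon^2)$ episodes. For $n=v^{-1/2}$, both costs equal $\sqrt v/\epsilon^2$.

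**Remark 1 (Other Linear Formulations).** Wagenmaker et al. (2022) achieve regret $\tilde O(\mathrm{poly}(D,H)(\sqrt{V^*K}+1))$ over $K$ episodes of any $D$-dimensional linear MDP with known rewards. Mixing their $K$ policies gives an $\epsilon$-optimal policy after $\tilde O(\mathrm{poly}(D,H)\,v/\epsilon^2)$ episodes. By Theorems 1 and 2, neither surface can be recast as such an MDP with dimension and horizon bounded in terms of $d$ and $H$.

## 4 Optimal Learning

Both lower bounds are tight. Below, $\tilde O$ hides powers of $\log(2dH/\epsilon)$.

**Theorem 3.** *Consider a $d$-linear problem with any combination of surfaces.*

1. *If all state, observation and action attack sets have size at most $b$, then $\tilde O(\mathrm{poly}(d,H)(1+\log b)/\epsilon^2)$ episodes suffice.*
2. *If the problem is local, the same bound holds when only the state attack sets have size at most $b$.*
3. *If the problem is local, has no state attacks, and a bound $v\ge\max\{V^*,\epsilon\}$ is given, then $\tilde O(\mathrm{poly}(d,H)\sqrt v/\epsilon^2)$ episodes suffice.*

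The proof separates the two effects of a manipulation: it selects a feature vector, and it selects what is carried forward.

**Definition 3 (Staged Process).** A staged process has stages $\ell=1,\dots,L$. In a meta-state $x$ of stage $\ell$, the attacker picks a *move* $(c,f)$ from a known finite set. An outcome $y$ is drawn with probability $\langle f,\mu_\ell(y)\rangle$, from a $d$-linear kernel. The known map $c$, called the *continuation*, sends $y$ either to a meta-state of the next stage or to a payoff in $[0,1]$ that ends the run. Stage $L$ always ends the run. The *width* is the largest number of distinct continuations available in one meta-state.

**Reduction.** Step $h$ of an attack problem becomes three stages, so $L=3H$.

| Meta-state | Choice | Feature | Outcome | Continuation |
|---|---|---|---|---|
| $s$ | $s^\dagger$ | $\phi(s^\dagger)$ | $o$ | $o\mapsto(s^\dagger,o)$ |
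| $(s,o)$ | $o^\dagger$ | $\psi(o^\dagger)$ | $a$ | $a\mapsto(s,o^\dagger,a)$ |
| $(s,o,a)$ | $a^\dagger$ | $\phi(s,a^\dagger)$ | $r$ or $s'$ | $r\mapsto\max_{r^\dagger}g(s,a^\dagger,r^\dagger)$, $\ s'\mapsto s'$ |

In the third stage, the attacker's own coin selects the outcome $r$ with probability $1/(H-h+1)$, and the maximum is over feasible $r^\dagger$. Under full observability, the first stage has a single outcome and a constant feature.

The run ends at a uniformly random step. Greedy reward attacks are optimal because the victim ignores rewards. Hence the optimal expected payoff is $V^*$, and one episode simulates one run.

In case 1 of Theorem 3, the width is at most $b$. In a local problem, we drop $o$ from the third meta-state, so all choices of $o^\dagger$ share one continuation. If $g$ ignores the action, all choices of $a^\dagger$ share one too. If $g$ ignores the reward, we replace $r$ by a coin of bias $g(s,a^\dagger)$ whose result is the payoff. This is linear in the feature $(\phi,g,1-g)/\sqrt2$, after replacing $d$ by $2d+2$. Thus a local problem has width at most $\max_s|\mathcal B(s)|$, and width one in case 3.

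**Estimation.** At each stage we must estimate
$$q(c,f)=\sum_y\langle f,\mu(y)\rangle\,u(c,y)$$
for a known function $u$ with values in $[0,1]$. Ordinary regression evaluates $u$ on a continuation from one episode and an outcome from another. Such mismatched pairs can have large values even when $V^*$ is small. We therefore give more weight to samples that would themselves have valued the outcome.

Fix $\eta>0$, samples $(c_j,f_j,y_j)_{j=1}^N$, and a query $(c_0,f_0)$. With $^+$ denoting the pseudoinverse, define
$$G=\sum_{j=0}^Nf_jf_j^\top,\qquad \tau_j=f_j^\top G^+f_j,\qquad \Gamma_j=1+(N+1)\tau_j,$$
$$\omega_j(y)=\eta+\frac{u(c_j,y)^2}{\Gamma_j},\qquad \Lambda_y=\sum_{j=0}^N\omega_j(y)f_jf_j^\top,$$
$$\tilde q(c_0,f_0)=\sum_{j=1}^N u(c_0,y_j)\,\omega_j(y_j)\,f_0^\top\Lambda_{y_j}^+f_j. \tag{1}$$

**Proposition 2.** *Let $(c_j,f_j,y_j)_{j=0}^N$ be i.i.d., where $y_j$ has law $\langle f_j,\mu(\cdot)\rangle$ given $(c_j,f_j)$. Null samples, with $f_j=0$ and $u(c_j,\cdot)=0$, are allowed. If $p=\mathbb E\,u(c_1,y_1)$, then*
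$$\mathbb E\,|\tilde q(c_0,f_0)-q(c_0,f_0)|\le2d\sqrt{\frac{\eta+p/\eta}{N}}.$$

For $\eta=\sqrt p$ the error is of order $p^{1/4}/\sqrt N$, which is the rate in Theorem 2.

**Exploration.** The learner builds a basis $z_1,\dots,z_d$ for each stage in turn, with attacks $\nu_1,\dots,\nu_d$ that explore its directions. We write $w_1,\dots,w_d$ for the dual basis, so that $f=\sum_i\langle f,w_i\rangle z_i$.

Features with very large coordinates in the final basis are declared inadmissible. The *truncated process* ends a run with payoff zero when an inadmissible feature is chosen. The routine PLAN performs backward induction in the truncated process with fresh data. Appendix B specifies it, together with the parameters $\alpha,\lambda,n_0$.

> **Algorithm 1: Learning an Attack**
>
> For each stage $j=1,\dots,L$:
>
> 1. Set $z_i=\lambda e_i$ and choose $\nu_i$ arbitrarily, for $i=1,\dots,d$.
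> 2. Sweep over $i=1,\dots,d$:
>    - Call PLAN for the objective that pays $\min\{1,\alpha|\langle f,w_i\rangle|\}$ for the feature $f$ chosen at stage $j$, and zero if the run ends earlier. Let $\nu$ be the result.
>    - Run $\nu$ for $n_0$ episodes. Let $z$ be the average of $\operatorname{sign}(\langle f,w_i\rangle)f$, with $f=0$ if the truncated run ends before stage $j$.
>    - If $\langle z,w_i\rangle\ge2$, replace $(z_i,\nu_i)$ by $(z,\nu)$, update the dual basis, and start a new sweep.
> 3. After a sweep with no replacement, declare $f$ admissible at stage $j$ if $\max_i|\langle f,w_i\rangle|\le1/\alpha$.
>
> Return the result of PLAN for the true payoff.

**Remark 2 (Non-Local Constraints).** Locality cannot be dropped from cases 2 and 3. Take one state, let the attacker choose any $o^\dagger\in\{\pm1\}^n$, and use the victim from the proof of Theorem 1. Add one fatal action, and allow an action attack to replace $(i,\sigma)$ by it exactly when $o_i^\dagger=\sigma$. The same proof gives $\Omega(n/\epsilon^2)$ without state attacks.

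## 5 Conclusions

A linear environment and a linear victim do not give the attacker a linear MDP. Manipulations that are carried forward cost the logarithm of the number of choices. Manipulations that act only through their features admit bounds in terms of the dimension, but their sample complexity scales with $\sqrt v$ in place of $v$.

Our bounds are tight in $(\epsilon,\log b)$ for state attacks and in $(\epsilon,v)$ for observation attacks. We have not determined the joint dependence on $v$ and $b$, or the best polynomial in $d$ and $H$. The polynomial in our upper bounds has high degree, and those bounds count episodes, not running time.

## A Proofs for Lower Bounds

Every instance has a known set of *fatal* state-action pairs. These have reward $-1$, and all other pairs have reward $0$. We let $\phi(s,a)\in\{e_1,e_2\}$ indicate whether the pair is fatal, and let $P$ lead to a fixed state. Then $R$ and $P$ are $2$-linear. Set $\Delta=6\epsilon$.

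**Lemma 1.** *Consider problems indexed by $\theta\in\{\pm1\}^n$ that agree on everything the learner knows. Suppose each attack $\nu$ determines a vector $t\in[-1,1]^n$, independent of $\theta$, with*
$$V^*-V^\nu\ge\frac\Delta n\sum_i(1-\theta_it_i).$$
*Suppose also that, under any attack, flipping one $\theta_i$ changes the law of an episode by at most $\kappa$ in KL divergence. Then learning requires at least $1/(18\kappa)$ episodes.*

*Proof.* For the learner's output, the right side lies in $[0,2\Delta]$ and is at most $\epsilon$ with probability at least $2/3$. Its mean is at most $\epsilon+2\Delta/3=5\Delta/6$. So the average of $\mathbb E_\theta[\theta_it_i]$ over $\theta$ and $i$ is at least $1/6$.

Hence some $\theta,\theta'$ that differ only in coordinate $i$ satisfy $|\mathbb E_\theta t_i-\mathbb E_{\theta'}t_i|\ge1/3$. Their transcripts have total variation distance at least $1/6$, so Pinsker's inequality gives KL divergence at least $1/18$. By the chain rule, $N$ episodes give divergence at most $N\kappa$. ∎

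We bound KL divergence by $\chi^2(p,p')=\sum_y(p_y-p'_y)^2/p'_y$.

**Proof of Theorem 1.** Let $\mathcal S=\mathcal B(s)=\{\pm1\}^n$ and $\mathcal A=[n]\times\{\pm1\}$. The victim ignores its observation and plays
$$\pi(i,\sigma)=\frac{1+2\Delta\sigma\theta_i}{2n}.$$
This policy is $1$-linear, and the observation may be either constant or the state. Action $(i,\sigma)$ is fatal in $s$ if $s_i=\sigma$.

An attack with $t=\mathbb E\,s^\dagger$ has value $\frac12+\frac\Delta n\sum_i\theta_it_i$, which gives the first hypothesis of Lemma 1. Flipping $\theta_i$ changes two probabilities by $2\Delta/n$ each. Both are at least $1/(4n)$, since $\Delta\le1/4$. So we may take $\kappa=32\Delta^2/n$, and Lemma 1 gives $\Omega(n/\epsilon^2)$. ∎

**Proof of Proposition 1.** Take a graph on $[n]$ with edge set $E$, oriented arbitrarily. In state $s$, the environment draws a uniform edge $(i,j)$ and emits $(i,j,s_i)$. Thus
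$$O(i,j,\sigma\mid s)=\frac{1+\sigma s_i}{2|E|},$$
which is linear in $(1,s)$. The victim plays its observation as its action, which is $2|E|$-linear. Action $(i,j,\sigma)$ is fatal if $s_j\ne\sigma$. The indicator of this event is $(1-\sigma s_j)/2$, which is affine in $s$.

The value of $s^\dagger$ is the fraction of edges it cuts. An optimal attack therefore gives a maximum cut, which is NP-hard to find (Garey, Johnson and Stockmeyer 1976). ∎

**Proof of Theorem 2.** Let $m=\lfloor v^{-1/6}\rfloor$, $X=\{1/m,2/m,\dots,1\}^3$ and $n=m^3$. Then $v^{-1/2}/8\le n\le v^{-1/2}$.

*Construction.* We begin with the fully observable version. The states are pairs $(x,\sigma)\in X\times\{\pm1\}$. The initial state is $(x,1)$ for a uniform $x$, and the attacker may flip the observed $\sigma$. The actions are $a_z$ for $z\in X$, together with a safe action $a_0$. Action $a_z$ is fatal exactly when $x=z$. For $\theta\in\{\pm1\}^X$, set
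$$\pi(a_z\mid x,\sigma)=\frac{\|x-z\|^2}{12n}+\frac v2+\Delta\sigma\theta_z .$$
Since $\Delta\le v/4$, each of these probabilities is at least $\|x-z\|^2/(12n)+v/4$. Their sum is at most $1/4+3nv/4\le1/2$. The remaining probability goes to $a_0$.

*Linearity.* All probabilities are linear in $(1,x,\|x\|^2/3,\sigma)\in\mathbb R^6$. For $u:\mathcal A\to[0,1]$, the coefficient vector of $\sum_a u(a)\pi(a\mid\cdot)$ has norm at most $2$. Dividing the features by $\sqrt7$ therefore makes $\pi$ $7$-linear.

*Values.* Let $t_x$ be the mean bit the attacker shows at $x$. The value is $\frac v2+\frac\Delta n\sum_x\theta_xt_x$. Hence $V^*\le v$, and the first hypothesis of Lemma 1 holds.

*Information.* Flipping $\theta_z$ changes only the probabilities of $a_z$ and $a_0$, each by $2\Delta$. At most $26j^2$ grid points lie at $\ell_\infty$ distance $j/m$ from $z$, so
$$\sum_{x\ne z}\frac1{\|x-z\|^2}\le\sum_{j=1}^{m}26j^2\cdot\frac{m^2}{j^2}=26n.$$
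The attacker cannot influence $x$. Averaging over $x$, the divergence of one episode is at most
$$4\Delta^2\Big(2+\frac1n\cdot\frac4v+\frac1n\cdot12n\cdot26n\Big)\le\frac{1384\,\Delta^2}{\sqrt v}.$$
Lemma 1 gives $\Omega(\sqrt v/\epsilon^2)$.

*Linear observations.* For the other version, let $O$ always emit a symbol $\bot$, on which the victim plays $a_0$. This adds a seventh feature, the indicator of $\bot$, and keeps the coefficient norm at most $2$. At $x$, the attacker may show $\bot$, $(x,1)$ or $(x,-1)$. Showing $\bot$ earns nothing and reveals nothing. Counting it as $\sigma=1$ in the definition of $t_x$ preserves both hypotheses of Lemma 1. ∎

## B Proofs for Optimal Learning

**Proof of Proposition 2.** Condition on all pairs $(c_j,f_j)$. For $0\le i,j\le N$, put
$$X_{ij}=u(c_i,y_j)\,\omega_j(y_j)\,f_i^\top\Lambda_{y_j}^+f_j.$$
Every $f_i$ lies in the range of every $\Lambda_y$, so
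$$\sum_{j=0}^N\mathbb EX_{ij}=\sum_yu(c_i,y)\,f_i^\top\Lambda_y^+\sum_{j=0}^N\omega_j(y)f_jf_j^\top\mu(y)=q(c_i,f_i).$$
Define the leave-one-out error
$$Z_i=\sum_{j\ne i}X_{ij}-q(c_i,f_i)=\sum_{j\neq i}(X_{ij}-\mathbb EX_{ij})-\mathbb EX_{ii}.$$
The outcomes are conditionally independent, so $\mathbb EZ_i^2\le\sum_j\mathbb EX_{ij}^2$.

We have $\sum_iu(c_i,y)^2f_if_i^\top/\Gamma_i\preceq\Lambda_y$. We also have $\eta G\preceq\Lambda_y$, and these two matrices have the same range. Therefore
$$\sum_i\frac{X_{ij}^2}{\Gamma_i}\le\omega_j(y_j)^2f_j^\top\Lambda_{y_j}^+f_j\le\frac{\omega_j(y_j)^2\tau_j}\eta\le2\eta\tau_j+\frac{2u(c_j,y_j)}{\eta(N+1)}.$$
The last step uses $\omega_j^2\le2\eta^2+2u/\Gamma_j$ and $\tau_j/\Gamma_j\le1/(N+1)$.

Now sum over $j$, use $\sum_j\tau_j\le d$, and remove the conditioning. This gives
$$\mathbb E\sum_i Z_i^2/\Gamma_i\le2\eta d+2p/\eta.$$
Since $\sum_i\Gamma_i\le(N+1)(d+1)$, the Cauchy–Schwarz inequality yields
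$$\mathbb E\sum_i|Z_i|\le\sqrt{(N+1)(d+1)(2\eta d+2p/\eta)}.$$
The $Z_i$ are exchangeable, and $Z_0$ is the error of (1). Dividing by $N+1$ finishes the proof. ∎

**Proof of Theorem 3.** By the reduction, it suffices to treat two settings:

- *Setting I:* the width is one and $V^*\le v\le1$.
- *Setting II:* the width is at most $b$, and we put $v=1$.

We may assume $\epsilon\le v$. We use the following fact of Awerbuch and Kleinberg (2008). Every nonempty compact $F\subset\mathbb R^d$ contains a *spanner* $\sigma_1,\dots,\sigma_d$, possibly with repetitions, such that each $f\in F$ equals $\sum_i\beta_i\sigma_i$ with all $|\beta_i|\le1$. If $F$ consists of features of one kernel, then nonnegativity of probabilities gives
$$\langle f,\mu(y)\rangle\le\sum_i\langle\sigma_i,\mu(y)\rangle\quad\text{for all }f\in F\text{ and all }y. \tag{2}$$

**Parameters.** Set
$$\alpha=\frac{\epsilon}{10dL},\qquad\lambda=\Big(\frac{\epsilon}{2dH}\Big)^C,\qquad T=\lceil d\log_2(1/\lambda)\rceil,\qquad J=1+Ld(T+1),$$
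$$\delta=\frac1{9J},\qquad\xi=\frac{\alpha\delta}{8L},\qquad n_0=\Big\lceil\frac3{\alpha\delta}\Big\rceil.$$
Since $1/\xi$ depends only logarithmically on $1/\lambda$, a large absolute constant $C$ ensures $\lambda\le\xi/(64d^4)$.

**Covered Stages.** For a quantity determined by the meta-state and move at stage $\ell$, let $\mathbb E^\nu$ denote its expectation under $\nu$ in the truncated process. Runs that end before stage $\ell$ contribute zero. Stage $\ell$ is *covered* if its final basis satisfies, for every $i$,
$$\mathbb E^\nu\min\{1/\alpha,|\langle f,w_i\rangle|\}\le8\quad\text{for all attacks }\nu, \tag{3}$$
$$|\langle z_i,w\rangle|\le\frac d\delta\,\mathbb E^{\nu_i}|\langle f,w\rangle|+\lambda\|w\|\quad\text{for all }w\in\mathbb R^d. \tag{4}$$
By (3), any attack is truncated at a given covered stage with probability at most $8d\alpha$. Over all covered stages, this probability is at most $8dL\alpha\le v$.

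The *cover attack* of stage $\ell$ follows a uniformly chosen $\nu_i$, without truncation. Let $\mathbb E_{\rm cov}$ denote its expectation at stage $\ell$, and put
$$\rho(w)=\frac{d^2}\delta\,\mathbb E_{\rm cov}|\langle f,w\rangle|+\lambda\|w\|.$$
By (4), $|\langle z_i,w\rangle|\le\rho(w)$. Let $w$ be a vector that may depend on the move and always satisfies $\rho(w)\le\rho_0$. Expanding $f$ in the basis and applying (3) gives
$$\mathbb E^\nu\big[\,|\langle f,w\rangle|\,\mathbf 1\{f\text{ admissible}\}\big]\le8d\rho_0\quad\text{for all }\nu. \tag{5}$$

**The Routine PLAN.** For an objective paid at stage $j$, the optimal value $\hat V_j(x)$ and a maximizing move are known exactly. For the true payoff, put $j=L+1$. PLAN then performs the following steps for $\ell=j-1,\dots,1$.

1. Let $u(c,y)=\hat V_{\ell+1}(c(y))$. If $c(y)$ ends the run, use its payoff under the current objective.
2. Collect $N$ fresh episodes and estimate $q(c,f)=\sum_y\langle f,\mu_\ell(y)\rangle u(c,y)$, as described in Lemma 2. Clip the estimate $\hat q$ to $[0,1]$.
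3. Replace $\hat q$ by zero on inadmissible features. Let $\hat V_\ell(x)$ be its maximum over the moves at $x$.

PLAN returns the greedy attack $\hat\nu$. Let $e_\ell=|\hat q-q|$ on admissible moves and $e_\ell=0$ otherwise. Put $\mathcal E_\ell=\max_\nu\mathbb E^\nu e_\ell$.

Data are collected without truncation, and runs that end before stage $\ell$ are recorded as null samples. Let $p_\ell$ be the mean of $u(c,y)$ under the sampling distribution.

**Lemma 2.** *Suppose stages $1,\dots,\ell$ are covered. There are sampling rules and estimators such that, given all previously collected data,*
$$\mathbb E\,\mathcal E_\ell\le\xi(1+p_\ell/v).$$
*They use $N=\tilde O(\mathrm{poly}(d,H)\sqrt v/\epsilon^2)$ episodes in Setting I, and $N=\tilde O(\mathrm{poly}(d,H)(1+\log b)/\epsilon^2)$ in Setting II.*

*Proof for Setting I.* Each meta-state $x$ has a single continuation $c_x$. Fix a spanner $\sigma_1(x),\dots,\sigma_d(x)$ of its features. The *spanner attack* picks one of these uniformly.

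To sample, follow the cover attack of the last stage of the previous time step, if there is one. Then follow the spanner attack through stage $\ell$. Write $\mathbb E_D$ for the resulting expectation. For $f=\sum_i\beta_i\sigma_i(x)$, estimate $q(c_x,f)$ by $\sum_i\beta_i\tilde q(c_x,\sigma_i(x))$, using (1) with $\eta=\sqrt v$. Every move at $x$ then has error at most
$$\bar e(x)=\min\Big\{1,\ \sum_i\big|\tilde q(c_x,\sigma_i(x))-q(c_x,\sigma_i(x))\big|\Big\}.$$

Let $F(s)\in[0,1]$ be the mean of $\bar e$ when the current time step starts at $s$ and the spanner attack is used. At most two stages of that step precede $\ell$. At each of them, (2) shows that any attack makes a given next meta-state at most $d$ times as likely as the spanner attack does. Hence
$$\mathbb E^\nu e_\ell\le d^2\,\mathbb E^\nu F(s).$$

At the last stage of a time step, every continuation maps the outcome $s$ to the meta-state $s$. So the conditional mean of $F(s)$ is $\langle f,w_F\rangle\ge0$ for a single vector $w_F$ with $\|w_F\|\le d$. Applying (5) at that stage gives
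$$\mathbb E^\nu F(s)\le\frac{8d^3}\delta\,\mathbb E_DF(s)+8d^2\lambda.$$
In the first time step this holds trivially, because no attack affects the initial state.

Finally, $\mathbb E_DF=\mathbb E_D\bar e\le d\,\mathbb E_D|\tilde q-q|$. Combining these bounds with Proposition 2,
$$\mathbb E\,\mathcal E_\ell\le\frac{16d^7}\delta\sqrt{\frac{\sqrt v\,(1+p_\ell/v)}N}+8d^4\lambda.$$
It suffices to take $N=\lceil(32d^7/(\delta\xi))^2\sqrt v\,\rceil$.

*Proof for Setting II.* Sample with the cover attack of stage $\ell$. For each continuation $c$, we have $q(c,f)=\langle f,w_c\rangle$ with $\|w_c\|\le d$. Let $\hat w_c$ minimize
$$\sum_{t=1}^N\big(\langle f_t,w\rangle-u(c,y_t)\big)^2\quad\text{over }\|w\|\le d,$$
where null samples have response zero. Estimate $q(c,f)$ by $\langle f,\hat w_c\rangle$.

For a fixed $c$, the usual least-squares bound holds. With probability at least $1-\beta$,
$$\mathbb E_{\rm cov}\langle f,\hat w_c-w_c\rangle^2\le\zeta^2,\qquad\zeta^2=O\Big(\frac{d^2\,(d\log(2dN)+\log(1/\beta))}N\Big). \tag{6}$$
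Indeed, the excess loss $Y_w$ of a vector $w$ on one sample satisfies $\mathbb EY_w=\mathbb E_{\rm cov}\langle f,w-w_c\rangle^2$, $|Y_w|\le6d^2$ and $\mathbb EY_w^2\le9d^2\,\mathbb EY_w$. Apply Bernstein's inequality on a $1/N$-net of the ball. This bounds $\mathbb EY_w$ by twice its empirical mean plus $\zeta^2$, for all $w$ at once. The empirical mean at $\hat w_c$ is nonpositive, which proves (6).

Call $c$ *bad* if (6) fails. For any other $c$, we have $\rho(\hat w_c-w_c)\le d^2\zeta/\delta+2d\lambda$. By (5), these continuations contribute at most $8d^3\zeta/\delta+16d^2\lambda$ to $\mathcal E_\ell$.

To handle bad continuations, consider a fixed reference attack in the untruncated process. It picks an available continuation uniformly, and then a uniform element of a spanner of the features paired with it. By (2), any attack produces a given sequence of continuations and outcomes with at most $(bd)^L$ times the reference probability. The reference attack does not depend on the data, so
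$$\mathbb E\max_\nu\Pr\nolimits^\nu[\text{the continuation at stage }\ell\text{ is bad}]\le(bd)^L\beta.$$
Take $\beta=\xi(bd)^{-L}/2$, and choose $N$ so that $8d^3\zeta/\delta\le\xi/4$. Then $\mathbb E\,\mathcal E_\ell\le\xi$, and $N$ has the stated order. ∎

**Lemma 3.** *Suppose all stages before $j$ are covered. Let $U^\nu$ and $U^*$ be the value of $\nu$ and the optimal value for the current objective, in the truncated process. With probability at least $1-\delta$, PLAN returns $\hat\nu$ with*
$$U^*-U^{\hat\nu}\le\alpha\Big(1+\frac{U^*}{2v}\Big).$$

*Proof.* For any move at $x$, the value $\hat V_\ell(x)$ is at least the expected next estimated value minus $e_\ell$. For the greedy move, it is at most that expectation plus $e_\ell$. Telescoping along an optimal attack and along $\hat\nu$ gives
$$U^*-U^{\hat\nu}\le2\sum_\ell\mathcal E_\ell.$$

Next, consider the attack that follows the sampling rule through stage $\ell$ and is greedy afterwards. It is truncated by stage $\ell$ with probability at most $v$. Its value is at most $U^*$, and all payoffs are nonnegative. Telescoping from stage $\ell+1$ gives
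$$p_\ell\le v+U^*+\sum_{\ell'>\ell}\mathcal E_{\ell'}.$$

Let $\bar{\mathcal E}=\sum_\ell\mathbb E\,\mathcal E_\ell$. Lemma 2 now gives $\bar{\mathcal E}\le L\xi(2+U^*/v+\bar{\mathcal E}/v)$. Since $L\xi\le v/2$, we obtain $\bar{\mathcal E}\le2L\xi(2+U^*/v)$. The claim follows from Markov's inequality and $\xi=\alpha\delta/(8L)$. ∎

**Completing the Proof.** Each replacement in Algorithm 1 multiplies $|\det(z_1,\dots,z_d)|$ by $\langle z,w_i\rangle\ge2$. The determinant starts at $\lambda^d$ and never exceeds one, since $\|z_i\|\le1$. So each stage has at most $T$ replacements, and PLAN is called at most $J$ times in total.

Assume the stages before $j$ are covered, and consider one call made for stage $j$, with result $\nu$.

*Property (3).* Suppose (3) fails for the current $w_i$, so that $U^*>8\alpha$. Since $\alpha\le v$, Lemma 3 gives $U^\nu\ge U^*/2-\alpha>3\alpha$, except with probability $\delta$. Under $\nu$, the variable $\min\{1/\alpha,|\langle f,w_i\rangle|\}$ then has mean $\bar m>3$ and variance at most $\bar m/\alpha$. By Chebyshev's inequality, its empirical mean is below $2$ with probability at most
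$$\frac{\bar m}{\alpha n_0(\bar m-2)^2}\le\frac3{\alpha n_0}\le\delta.$$
Otherwise $\langle z,w_i\rangle\ge2$, and a replacement occurs. Thus, outside these failure events, a sweep without replacement certifies (3).

*Property (4).* The initial vectors $\lambda e_i$ satisfy (4). For a new vector $z$, consider the seminorm $\|w\|_\nu=\mathbb E^\nu|\langle f,w\rangle|$. The sampled features are orthogonal to its kernel. On the orthogonal complement of the kernel, its unit ball is compact and has a spanner $\sigma_1,\dots,\sigma_d$. For every $w$,
$$|\langle z,w\rangle|\le\frac1{n_0}\sum_t|\langle f_t,w\rangle|\le\|w\|_\nu\cdot\frac1{n_0}\sum_t\sum_{k=1}^d|\langle f_t,\sigma_k\rangle|.$$
The last factor does not depend on $w$ and has mean at most $d$. It exceeds $d/\delta$ with probability at most $\delta$. Otherwise $(z,\nu)$ satisfies (4).

Each call has at most three failure events, each of conditional probability at most $\delta$. So with probability at least $1-3J\delta=2/3$, all stages are covered and the last call satisfies Lemma 3.

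In that call $U^*\le V^*\le v$, so $U^*-U^{\hat\nu}\le2\alpha$. Truncation lowers the optimal value by at most $8dL\alpha$, and it never raises the value of an attack. Therefore
$$V^*-V^{\hat\nu}\le8dL\alpha+2\alpha\le\epsilon.$$

The algorithm uses at most $J(LN+n_0)$ episodes. Here $J=\tilde O(d^2H)$ and $n_0=\tilde O(\mathrm{poly}(d,H)/\epsilon)$. Since $1/\epsilon\le\sqrt v/\epsilon^2$, the values of $N$ in Lemma 2 give all three bounds. ∎
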